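# Computing Every Iterate of Value Iteration on a Deterministic MDP in Õ(mn) Time

Claude

*Autonomous unpublished manuscript*

## Abstract

On a deterministic Markov decision process with $n$ states and $m$ edges, value iteration can take on the order of $n^2$ iterations to settle on an optimal cycle. Yet such a cycle can be read from the first $n$ iterations, in $O(mn)$ time. We ask whether the values of all later iterations can be obtained as cheaply, and show that they can, up to logarithmic factors. For integer rewards, a randomized algorithm builds in $\tilde O(mn)$ time a table from which the value of any state at any iteration is recovered exactly in $\tilde O(n)$ operations. In particular, finite-horizon deterministic problems are solvable in $\tilde O(mn)$ time for every horizon. This was known for horizons up to about $n$ and beyond about $n^2$. Between these two, the best bounds were close to $n^3$ in the worst case, even on sparse graphs.

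## 1 Introduction

Value iteration serves two purposes. It approaches the solution of an infinite-horizon Markov decision problem, and its $t$-th iterate is the exact solution of the problem with horizon $t$. On a deterministic problem (DMDP), that iterate gives the best walk of exactly $t$ edges from each vertex of a weighted graph.

Madani [Mad02] showed that value iteration reaches an optimal cycle of a DMDP in $\Theta(n^2)$ iterations in the worst case. He also showed that one need not wait, since an optimal cycle already lies on one of the *history walks* recorded in the first $n$ iterations. We ask whether the wait can also be avoided when the iterates themselves are wanted. *Can the whole infinite run of value iteration be computed for about the price of its first $n$ iterations?*

The difficulty lies in the iterations between $n$ and $n^2$. Past this range, a best walk is governed by the best cycle it touches and by its length modulo the length of that cycle. Within the range, a best walk may repeat several different cycles many times each. It may also touch a better cycle without using it, because the lengths do not fit.

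We answer the question affirmatively. After $\tilde O(mn)$ preprocessing, the value of any vertex at any iteration is the maximum of $\tilde O(n)$ explicit terms. For $m=O(n)$, this reduces the worst-case cost of computing one given iterate from nearly cubic to $\tilde O(n^2)$. The same bounds hold for multiplying a vector by a max-plus matrix power, and for hop-bounded shortest walks in graphs with negative cycles.

The algorithm samples vertices and treats the closed walks through each one as knapsack items. A long optimal walk contains many copies of some item. These copies can absorb changes of length elsewhere in the walk, which turns the length constraint into a congruence. Two obstacles remain: there are too many candidate items to try each one, and the resulting shortest path problems have negative cycles. We overcome both with a random perturbation of the rewards that is gradually reduced to zero.

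Section 2 gives definitions and earlier results. Section 3 describes the structure of long optimal walks, and Section 4 proves one lemma for each of the two obstacles. Section 5 contains the main subroutine, and Section 6 the full algorithm. Section 7 discusses what remains open.

## 2 Preliminaries

A DMDP is a directed graph $G$ with $n\ge2$ vertices and $m$ edges, in which every vertex has an out-edge and every edge $e$ has an integer reward $r(e)$. Among parallel edges we keep the best, so $n\le m\le n^2$. A *walk* may repeat vertices and edges, and its length $|B|$ is its number of edges. A *cycle* is a closed walk with no other repeated vertex. From initial values $x_v^{(0)}\in\mathbb Z\cup\{-\infty\}$, value iteration computes

$$x_v^{(t)}=\max_{e=(v,w)}\ r(e)+x_w^{(t-1)} .$$

The *value* of a walk is its total reward plus the initial value of its last vertex. Thus $x_v^{(t)}$ is the highest value of a walk of length $t$ from $v$.

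Let $U\ge1$ bound the absolute values of the finite input numbers. The notation $\tilde O$ hides factors polynomial in $\log(nU)$. For a query about iteration $t$, we count arithmetic operations on numbers of $O(\log(nUt))$ bits. Intervals are sets of integers, and an empty maximum is $-\infty$.

Plain iteration computes $x^{(t)}$ in $O(mt)$ time. Repeated squaring uses $O(\log t)$ max-plus matrix products, each of which now takes $O(n^{3-\epsilon})$ time for a small $\epsilon>0$ [AV26]. Once $t$ exceeds a threshold of order $n^2$, matrix powers have a periodic expansion [Nac97, SS12], which Nishida [Nis23] computes in $O(mn+n^2\log n)$ time. A related normal form for unary weighted automata lists the first $\Theta(n^2)$ values explicitly [AJM+26]. Tabulating that many iterations takes $\Theta(mn^2)$ time. Work on hop-bounded shortest paths [KP23, VXXZ24] concerns $t\le n$. To our knowledge, nothing better than iteration or squaring was known for general graphs in the range between.

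One special case is well understood: when all cycles share a vertex, the problem is essentially unbounded knapsack [AT19, CH22, DMZ23]. Consider *items* with distinct lengths $i\in[1,\ell]$ and profits $p(i)$. Let $K(\tau)$ be the highest profit of a multiset of items of total length exactly $\tau$, and put $\kappa(\ell)=\lceil\log_2(\ell^2+1)\rceil$. The next lemma collects known facts [ES06, CH22, DMZ23].

**Lemma 2.1** *(a) Every finite $K(\tau)$ is attained with at most $\kappa(\ell)$ distinct items. (b) If $i^*$ maximizes $p(i)/i$ and $\tau>\ell^2$, then $K(\tau)=K(\tau-i^*)+p(i^*)$. (c) After $\tilde O(\ell^2)$ operations, any $K(\tau)$ can be found in $O(1)$ operations.*

**Proof.** Call a multiset canonical if its multiplicity vector is lexicographically largest among the optimal ones of its total length. Sub-multisets of a canonical multiset are canonical. Distinct subsets of its support therefore have distinct total lengths, all in $[0,\ell^2]$. This gives (a).

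Any $i^*$ items contain a nonempty sub-multiset whose length is divisible by $i^*$. It can be replaced by copies of $i^*$ without loss, which gives (b).

For (c), it suffices to compute the canonical multisets for $\tau\le\ell^2$, in increasing order. For $\tau\le\kappa(\ell)\ell$, try every last item. A longer canonical multiset repeats an item, so it arises from an earlier one by adding one of the at most $\kappa(\ell)$ items already present. □

We also use two results of Bernstein, Nanongkai and Wulff-Nilsen [BNW22, Theorem 1.1 and Lemma 1.2].

**Lemma 2.2** *Consider a directed graph with $n'$ vertices and $m'$ edges.*

*(a) For integer costs that are at least $-C$, with $C\ge2$, a Las Vegas algorithm returns either a shortest path tree from a given source or a negative cycle. Its expected time is $O(m'\log^8n'\log C)$.*

*(b) For nonnegative integer edge lengths $d(e)$ and a positive integer $D$, a randomized algorithm removes a set of edges in $O(m'\log^2n'+n'\log^3n')$ time. Any two vertices in the same remaining strongly connected component are within distance $D$ of each other, in both directions, in the original graph. Each edge $e$ is removed with probability $O(d(e)\log^2n'/D+n'^{-10})$.*

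## 3 The Structure of Long History Walks

We first show that an optimal walk spends a logarithmic fraction of its time on a single cycle, long before iteration $n^2$. Write $\kappa=\kappa(n)$. For each vertex $w$ and length $i$, fix a cycle of highest reward among those of length $i$ through $w$, if there is one. We call these at most $n^2$ cycles the *reference cycles*.

**Lemma 3.1** *Let $t\ge6\kappa n$ and let $x_v^{(t)}$ be finite. Some optimal walk of length $t$ from $v$ consists of copies of one reference cycle, spliced into a base walk that visits every vertex of that cycle. The length $\sigma$ of the base walk satisfies*

$$t-\sigma\ge\frac{t}{2\kappa},\qquad \sigma\le n^2+(\kappa+2)n. \tag{1}$$

**Proof.** Represent an optimal walk as a walk $B$ from $v$ together with a multiset of cycles, each of which meets $B$. Among all optimal walks and all such representations, take $|B|$ smallest. For each length, regard the best reference cycle of that length meeting $B$ as an item. The multiset then has reward $K(t-|B|)$, and any optimal multiset of items may take its place.

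Take one with at most $\kappa$ distinct cycles, and mark one position on $B$ for each of them. If $|B|\ge(\kappa+1)n$, one of the pieces into which the marks cut $B$ has at least $n$ edges, and so contains a cycle as a subwalk. Moving that cycle into the multiset shortens $B$ and keeps all marked vertices on it. Hence $|B|<(\kappa+1)n$.

Now choose an optimal multiset and an item in it whose copies have the largest possible total length. By Lemma 2.1(a), this length is at least $(t-|B|)/\kappa\ge t/\kappa-2n$. By Lemma 2.1(b), it is at least $t-|B|-n^2$. Splice one copy of this item, and all the other items, into $B$. The resulting base walk satisfies (1). □

Bounds like the second inequality in (1) are standard [Nac97, AJM+26]. The first is the one that matters below $n^2$.

We locate the repeated cycle by sampling at every scale, as in [UY91, Kcz22]. For each power of two $\ell<2n$, choose $\lceil20n\ln n/\ell\rceil$ vertices $a$ independently and uniformly, and call each pair $(a,\ell)$ an *anchor*. The anchor has an item for each length $i\in(\ell/2,\ell]$ of a closed walk through $a$. The profit of the item is the highest reward of such a walk.

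The profits are found by $\ell$ value iterations, in $O(m\ell)$ time. Let $K_{a,\ell}$ be the resulting knapsack function. Note that

$$\sum_{\text{anchors }(a,\ell)}\ell=O(n\log^2n). \tag{2}$$

Let $x_{v,a}^{(\sigma)}$ be the highest value of a walk of length $\sigma$ from $v$ that visits $a$.

**Lemma 3.2** *For every anchor, every $v$ and all $\sigma\le t$,*

$$x_{v,a}^{(\sigma)}+K_{a,\ell}(t-\sigma)\le x_v^{(t)}. \tag{3}$$

*With probability at least $1-n^{-8}$, for all $v$ and $t$ as in Lemma 3.1, equality holds for some anchor and some $\sigma$ satisfying (1).*

**Proof.** Closed walks through $a$ can be spliced into any walk that visits $a$, which gives (3). A reference cycle with length in $(\ell/2,\ell]$ misses all anchors of scale $\ell$ with probability at most $n^{-10}$. If no reference cycle is missed, Lemma 3.1 gives equality. □

## 4 Near Ties and Negative Cycles

The first lemma says that, after a random perturbation, few items are heavily used by nearly optimal solutions. It is in the spirit of the isolation lemma [MVV87] and of exponential shifts [MPX13].

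**Lemma 4.1** *Let each member $S$ of a finite family have a real number $c_S$ and weights $f_i(S)\ge0$ with $\sum_if_i(S)\le1$. Let the $X_i$ be independent, with $\Pr[X_i=k]=2^{-k-1}$ for $k\ge0$, and give $S$ the score $c_S+\sum_if_i(S)X_i$. For $0<\alpha\le1$, call $i$ a* contender *if some $S$ with $f_i(S)\ge\alpha$ scores within $\alpha/2$ of the maximum. For every integer $u\ge1$, the probability that there are at least $8u^2/\alpha$ contenders is at most $2^{-u}$.*

**Proof.** Let $g(X)$ be the maximum score, and let $I$ be a nonempty set of contenders at $X$. Then $g(X+\mathbf 1_I)\ge g(X)+\alpha/2$. Hence every maximizer $S$ at $X+\mathbf 1_I$ has $\sum_{i\in I}f_i(S)\ge\alpha/2$, and some $i\in I$ has $f_i(S)\ge\alpha/(2|I|)$.

Fix one maximizer for each vector. Given $X+\mathbf 1_I$ and $|I|$, we can then list at most $2|I|/\alpha$ indices, one of which is in $I$. We subtract one from that coordinate and repeat with the rest of $I$. It follows that, for sets $I$ of $u$ contenders, the map $(X,I)\mapsto X+\mathbf 1_I$ is at most $u!\,(2/\alpha)^u$ to one.

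The vector $X$ is $2^u$ times as likely as $X+\mathbf 1_I$. The number $Z$ of contenders therefore satisfies

$$\mathbb E\binom Zu\le2^u\,u!\,(2/\alpha)^u\le(4u/\alpha)^u.$$

If $Z\ge8u^2/\alpha$, then $\binom Zu\ge(8u/\alpha)^u$. Markov's inequality finishes the proof. □

The second lemma finds a cheapest walk with few edges, provided that walks with moderately more edges are clearly worse. Much longer walks may be arbitrarily cheap. The use of low diameter to exclude long cheap walks follows [BNW22].

**Lemma 4.2** *Let $\Gamma$ be a graph of size $M\ge2$ with integer costs $c$ and a source $*$ without in-edges, and let $\eta$ and $L$ be positive integers. There is an algorithm, with expected time $M$ times a polynomial in $\log M$ and the bit length of the numbers, that assigns to some vertices a walk from $*$ of at most $L$ edges. For a bound $L'=O(L\log^2M)$, it has the following property. Let $P$ be a walk from $*$ to $z$ such that*

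1. *$|P|\le L$ and $\sum_{e\in P}\max(0,c(e))\le\eta L$;*
2. *every walk $Q$ from $*$ to $z$ with $|Q|\le L'$ has $c(Q)\ge c(P)+\eta\max(0,|Q|-L)$.*

*Then with probability at least $1/2$, the vertex $z$ is assigned a walk of cost $c(P)$.*

**Proof.** Give each edge the length $d(e)=1+\lceil\max(0,c(e))/\eta\rceil$, so that $d(P)\le3L$. Add $O(M)$ isolated vertices and apply Lemma 2.2(b). Choose $D=O(L\log^2M)$, with $D\ge L$, so that $P$ loses no edge with probability at least $1/2$. Put $L'=16D$. Any two vertices of a component are joined in $\Gamma$ by a *connector*, a walk of at most $D$ edges and cost at most $\eta D$.

The source is assigned the empty walk. Process the other components of the remaining graph in topological order. For each, extend the walks already assigned along the edges entering the component. Then apply Lemma 2.2(a) inside the component, with these walks as edges from an auxiliary source. If a negative cycle is reported, assign nothing. Otherwise assign each vertex the walk found, unless that walk has more than $L$ edges. Walks are stored by back pointers, with their costs and edge counts.

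Suppose $P$ loses no edge, and let $P'$ be a prefix of $P$ ending at a vertex $w$. Appending the rest of $P$ shows that

$$c(Q)\ge c(P')+\eta\max(0,|Q|-L)\quad\text{for all walks $Q$ from $*$ to $w$ with }|Q|\le15D. \tag{4}$$

Let $R$ be a walk inside the component of $w$ with $6D\le|R|\le12D$. Apply (4) to $P'$ followed by a connector, $R$, and a connector back to $w$. This gives $c(R)\ge\eta(|R|-3D)\ge3\eta D$. Longer walks split into pieces of this kind. So every walk of at least $6D$ edges inside the component costs at least $3\eta D$, and the component has no negative cycle.

By induction over the components that $P$ visits, the walk found for $w$ costs at most $c(P')$. Its part inside the component has fewer than $6D$ edges, since otherwise replacing that part by a connector would violate (4). The whole walk thus has at most $8D$ edges. By (4), it has cost exactly $c(P')$ and at most $L$ edges, so it is assigned. □

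## 5 Value Iteration with Items

We now solve the problem posed by a single anchor. The input consists of

- a DMDP with $m$ edges and initial values $y$, whose iterates we denote by $y^{(s)}$;
- items with lengths in $(\ell/2,\ell]$, integer profits, and knapsack function $K$;
- integers $h\ge\ell$ and $T\ge h\log^5N$.

Here $N$ is at least a large constant, and it bounds $m$, $T$ and the absolute values of all finite data. For a vertex $v$ and a time $\tau\in(T-\ell,T]$, consider

$$\max_{0\le s\le\tau}\ y_v^{(s)}+K(\tau-s).$$

If this is finite and its least maximizer $s$ is at most $h$, we say that the pair $(s,y_v^{(s)})$ is *wanted* at $v$. Value iteration finds the wanted pairs in time proportional to $mh$. We find them in time $(m+\ell)\ell\log^{O(1)}N$.

### 5.1 Perturbed Values

We begin with three normalizations.

1. Replace each initial value $-\infty$ by $-(2T+3)N$. This changes no finite maximum above. Walks that use such a value are recognized by having value below $-(T+1)N$, and are dropped from the output.
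2. Add a sink $o$ without out-edges, and an edge $(v,o)$ of reward $y_v$ from every other vertex. Increase $h$ and $T$ by one.
3. Multiply all rewards and profits by $T+1$, and subtract one from each edge reward. Ties are now resolved in favor of shorter walks.

Let $\rho=N^{O(1)}$ be a positive integer bounding the absolute values of the new rewards.

A *cell* is a pair $z=(v,\tau)$ with $0\le\tau\le T$. A *plan* $S$ for this cell is a walk from $v$ to $o$ together with a multiset of items, of total length $\tau$. Let $\operatorname{val}(S)$ be its total reward and profit, and let $F(z)$ be the highest value of a plan for $z$. It suffices to find an optimal plan for every cell with $\tau>T-\ell$ that has an optimal plan of at most $h$ edges.

Set

$$u=\lceil10\log_2N\rceil,\quad \alpha=\frac1{20u},\quad \theta=\frac{\alpha}{108u},\quad \Delta_j=\frac{2\rho T}{\theta}(1-\theta)^j,\quad \Lambda=\Big\lfloor\frac T{4u}\Big\rfloor .$$

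Let $J=O(u^3)$ be the first index with $\Delta_J<1/2$. Since $\Lambda=\Omega(hu^4)$ and $N$ is large, we have $\Lambda\ge T/(5u)$ and $\Lambda\ge40hJ$. We also have $\Lambda/2\ge L'$ when Lemma 4.2 is applied with $L=2h+1$ to a graph of size $N^{O(1)}$.

For each item draw $X_i$ as in Lemma 4.1. If some $X_i$ exceeds $u$, the algorithm returns nothing. For a plan $S$ with $s$ edges, let $f_i(S)$ be the total length of its copies of item $i$, divided by $T$. Define

$$\operatorname{pen}(S)=\frac sh+\sum_i\Big(1-\frac{X_i}u\Big)f_i(S),\qquad \operatorname{val}_j(S)=\operatorname{val}(S)-\Delta_j\operatorname{pen}(S).$$

For $j=0$ only, we also replace every edge reward in $\operatorname{val}(S)$ by $-\rho$.

Each $\operatorname{val}_j$ is a sum of edge rewards $r_j(e)$ and item profits $p_j(i)$, and these are nondecreasing in $j$. Moreover,

$$0\le\operatorname{val}_{j+1}(S)-\operatorname{val}_j(S)\le\theta\Delta_j\,(\operatorname{pen}(S)+1). \tag{5}$$

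The term $+1$ covers the case $j=0$, because $\theta\Delta_0=2\rho T$. All these numbers have $\log^{O(1)}N$ bits over a common denominator, so we may treat them as integers.

Let $K_j$ be the knapsack function for $p_j$, and let $\Phi_j(z)$ be the maximum of $\operatorname{val}_j$ over the plans for $z$. Every cell that has a plan is called *$0$-live*. For $j\ge1$, such a cell is *$j$-live* if

$$\Phi_j(z)\ge F(z)-2\Delta_j.$$

A plan of at most $h$ edges has penalty at most 2, so the cells we must solve are $J$-live. Values are integers and $2\Delta_J<1$. Hence any plan that attains $\Phi_J$ at a $J$-live cell also attains $F$.

### 5.2 The Stages

The *window* with end $W$ consists of the cells $(v,\tau)$ with $\tau\in(W-\ell,W]$. Stage $J$ has the single window with end $T$. Each stage $j<J$ has $u$ windows, whose ends are drawn independently and uniformly from

$$\big(T-8h(J-j),\ T-8h(J-j)+4h\big].$$

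All times in all windows exceed $T-\Lambda/4$. Each time in a window of stage $j+1$ exceeds each window end of stage $j$ by more than $2h$.

Stage $j$ produces estimates $\hat\Phi_j$ on its windows. It is *correct* if $\hat\Phi_j=\Phi_j$ at all $j$-live cells of these windows. Nothing is required at the other cells, and the algorithm does not know which cells are live.

Stage 0 is computed exactly. All edges have the same reward $r_0$, and every $v\ne o$ has walks to $o$ of every positive length. Thus $\Phi_0(o,\tau)=K_0(\tau)$ and $\Phi_0(v,\tau)=r_0+K_0^+(\tau-1)$, where $K_0^+$ also allows an item of length one and profit $r_0$. Lemma 2.1(c) supplies these values.

To pass from stage $j$ to stage $j+1$, we use an implicit graph $\Gamma(W)$ for each window end $W$ of stage $j$. It has a source $*$ and a *state* $(v,\tau,i)$ for each item $i$ and each cell with $\tau\in(W-i,W]$ and finite $\hat\Phi_j(v,\tau)$. There are three kinds of edges.

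- *Start.* An edge from $*$ to $(o,\tau,i)$ has cost $\hat\Phi_j(o,\tau)-K_{j+1}(\tau_0)-k\,p_{j+1}(i)$. Here $\tau_0=\tau-ki$ is chosen in $(T-\Lambda-i,\,T-\Lambda]$, and the edge is present only if $K_{j+1}(\tau_0)$ is finite.
- *Advance.* For each edge $e=(v,w)$ and $\tau<W$, an edge from $(w,\tau,i)$ to $(v,\tau+1,i)$ has cost $\hat\Phi_j(v,\tau+1)-\hat\Phi_j(w,\tau)-r_{j+1}(e)$.
- *Wrap.* For each edge $e=(v,w)$, an edge from $(w,W,i)$ to $(v,W+1-i,i)$ has cost $\hat\Phi_j(v,W+1-i)-\hat\Phi_j(w,W)-r_{j+1}(e)+p_{j+1}(i)$.

These edges build a plan. A start edge takes an optimal multiset for $\tau_0$ and $k$ spare copies of $i$, whose total length is at least $3\Lambda/4$. An advance edge prepends $e$ to the walk. A wrap edge prepends $e$ and gives up one spare copy.

Consider a walk $Q$ from $*$ to $(v,\tau,i)$ with $|Q|\le\Lambda/2$. The spare copies left at its end have total length $\tau-\tau_0-(|Q|-1)\ge\Lambda/4$. So $Q$ *represents* a plan $S_Q$ for $(v,\tau)$. The costs telescope, and

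$$\operatorname{val}_{j+1}(S_Q)=\hat\Phi_j(v,\tau)-c(Q),\qquad f_i(S_Q)\ge\alpha. \tag{6}$$

The graph $\Gamma(W)$ can have about $m\ell^2$ edges, so we explore only part of it. Figure 1 gives the procedure, with $\delta=3\theta\Delta_j$ and $q=\lceil8u^2/\alpha\rceil$.

> For each window end $W$ of stage $j$:
>
> 1. Run Dijkstra's algorithm from $*$ in $\Gamma(W)$, with edge lengths $\max(0,c(e))+\delta/h$, up to distance $8\delta$. When a state is extracted, discard it permanently if $q$ states of its cell have already been kept. Otherwise keep it and scan its out-edges.
> 2. Run the algorithm of Lemma 4.2 independently $u$ times on the subgraph induced by $*$ and the kept states, with $L=2h+1$ and $\eta=\Delta_{j+1}/h$.
> 3. For each walk $Q$ assigned to a state $(v,\tau,i)$, add copies of $i$ to $S_Q$. This gives a plan for each cell $(v,\tau')$ in a window of stage $j+1$ with $\tau'\equiv\tau\pmod i$.
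>
> At each cell, let $\hat\Phi_{j+1}$ be the highest $\operatorname{val}_{j+1}$ of a plan obtained.

Figure 1: From stage $j$ to stage $j+1$.

### 5.3 Analysis of a Stage

The argument runs as follows. An optimal plan for a live cell traces a walk in $\Gamma(W)$. For a random $W$, this walk has little positive cost (Lemma 5.2). It therefore survives step 1 (Lemma 5.3), and its cost is found in step 2 (Lemma 5.4).

Assume that all $X_i\le u$. Fix $j<J$ and a $(j+1)$-live cell $z=(v^*,\tau^*)$ in a window of stage $j+1$. By Lemma 2.1(a), some plan $S$ attaining $\Phi_{j+1}(z)$ has at most $u$ distinct items. We fix one without reference to the windows of stage $j$. Liveness means that

$$\big(F(z)-\operatorname{val}(S)\big)+\Delta_{j+1}\operatorname{pen}(S)\le2\Delta_{j+1}. \tag{7}$$

Thus $\operatorname{pen}(S)\le2$, and $S$ has $s\le2h$ edges. Its items have total length at least $T/2$. We may therefore fix an item $i$ whose copies have total length at least $T/(2u)\ge2\Lambda$.

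For $0\le d\le s$ and $0\le ki\le2\Lambda$, let $S(d,k)$ consist of the last $d$ edges of $S$ and all its items except $k$ copies of $i$. This is a plan for a cell $z(d,k)$ with time $\tau^*-s+d-ki$. Put

$$\varepsilon(d,k)=\Phi_j(z(d,k))-\operatorname{val}_j(S(d,k)).$$

**Lemma 5.1** *The plan $S(d,k)$ attains $\Phi_{j+1}$ at $z(d,k)$. This cell is $j$-live, and $\Phi_{j+1}\le\Phi_j+\delta$ there. The number $\varepsilon(d,k)$ lies in $[0,\delta]$ and is nondecreasing in $d$.*

**Proof.** Any plan for $z(d,k)$ can be completed to a plan for $z$ by the omitted edges and items. This proves the first claim. It also shows that $F(z(d,k))-\operatorname{val}(S(d,k))\le F(z)-\operatorname{val}(S)$.

The penalty of $S(d,k)$ is at most that of $S$, so (7) holds for $S(d,k)$ and its cell. For $j\ge1$, multiplying this inequality by $\Delta_j/\Delta_{j+1}$ shows that the cell is $j$-live. For $j=0$ there is nothing to prove.

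By (5), at this cell

$$\operatorname{val}_j(S(d,k))\le\Phi_j\le\Phi_{j+1}=\operatorname{val}_{j+1}(S(d,k))\le\operatorname{val}_j(S(d,k))+\delta,$$

which gives both bounds involving $\delta$. Finally, if $e$ is the edge added in passing from $d$ to $d+1$, then $\Phi_j(z(d+1,k))\ge\Phi_j(z(d,k))+r_j(e)$. This gives monotonicity. □

Let $W$ be a window end of stage $j$. Since $\tau^*-s\ge W$, for each $d$ there is a unique $k_d\ge0$ that puts the time of $z(d,k_d)$ in $(W-i,W]$. It satisfies $k_di\le\Lambda/4$. Call $W$ *good* for $z$ if

$$Y:=\sum_{d<s}\big(\varepsilon(d+1,k_d)-\varepsilon(d,k_d)\big)\le4\delta.$$

This definition does not involve the computed estimates. If stage $j$ is correct, the states $(z(d,k_d),i)$ exist by Lemma 5.1, and they form a walk $P$ from $*$ in $\Gamma(W)$. The cell $(o,\tau_0)$ used by its start edge is one of the cells $z(0,k)$. By Lemma 5.1 again, $S_P$ and $S(s,k_s)$ have the same $\operatorname{val}_{j+1}$.

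**Lemma 5.2** *The end $W$ is good for $z$ with probability at least $1/2$. If it is good and stage $j$ is correct, then $\sum_{e\in P}\max(0,c(e))\le5\delta$.*

**Proof.** For fixed $d$ and $k$, we have $\Pr[k_d=k]\le i/(4h)$. As $d$ and $W$ vary, $k_di$ stays in an interval of length at most $2h+4h+i\le7h$. So at most $8h/i$ values of $k$ can occur. For each of them, the differences $\varepsilon(d+1,k)-\varepsilon(d,k)$ are nonnegative and sum to at most $\delta$. Hence $\mathbb E\,Y\le2\delta$, and Markov's inequality gives the first claim.

Now let stage $j$ be correct. The start edge of $P$ costs $\Phi_j(z(0,k_0))-\Phi_{j+1}(z(0,k_0))\le0$. Since $r_{j+1}\ge r_j$, an advance edge costs at most the corresponding term of $Y$. For a wrap edge, we use

$$\Phi_j(z(d+1,k_d+1))+p_j(i)\le\Phi_j(z(d+1,k_d)).$$

Its cost is therefore at most the corresponding term of $Y$ plus $p_{j+1}(i)-p_j(i)$. Each wrap gives up a different copy of $i$ from $S$. So these extra terms sum to at most $\operatorname{val}_{j+1}(S)-\operatorname{val}_j(S)\le\delta$. □

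For the plans of any fixed cell, $(u/\Delta_{j+1})\operatorname{val}_{j+1}$ is a score of the form in Lemma 4.1. We speak of the contenders of the cell in this sense.

**Lemma 5.3** *Suppose that stage $j$ is correct, $W$ is good for $z$, and every cell has fewer than $q$ contenders. Then step 1 keeps every state of $P$.*

**Proof.** Consider a kept state, with item $i'$, that shares its cell with a state of $P$. It was reached by a walk $Q$ with $c(Q)\le8\delta$ and $|Q|\le8h\le\Lambda/2$. By (6) and Lemma 5.1, the plan $S_Q$ has $f_{i'}(S_Q)\ge\alpha$ and comes within $9\delta$ of $\Phi_{j+1}$. Since

$$9\delta u/\Delta_{j+1}\le54\theta u=\alpha/2,$$

the item $i'$ is a contender. So fewer than $q$ states are kept at any cell of $P$, and none is discarded there. By Lemma 5.2, the length of $P$ in step 1 is at most $5\delta+(2h+1)\delta/h\le8\delta$. All its states are therefore reached. □

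**Lemma 5.4** *Under the same assumptions, $P$ satisfies the hypotheses of Lemma 4.2 in step 2. If its last state is assigned a walk of cost $c(P)$, then $\hat\Phi_{j+1}(z)=\Phi_{j+1}(z)$.*

**Proof.** The first hypothesis holds because $|P|=s+1\le L$ and $5\delta\le2\Delta_{j+1}\le\eta L$.

Let $Q$ be a walk with the same ends as $P$ and $|Q|\le L'\le\Lambda/2$. Adding $k_s$ copies of $i$ to $S_Q$ gives a plan $S'$ for $z$ with $|Q|-1$ edges. By (6),

$$c(Q)-c(P)=\Phi_{j+1}(z)-\operatorname{val}_{j+1}(S')\ge0.$$

Also $\operatorname{val}_{j+1}(S')\le F(z)-\eta(|Q|-1)$, while $\Phi_{j+1}(z)\ge F(z)-2\eta h$ by liveness. Hence $c(Q)-c(P)\ge\eta(|Q|-L)$, and the second hypothesis holds.

If $Q$ is assigned and $c(Q)=c(P)$, then step 3 produces $S'$, which attains $\Phi_{j+1}(z)$. □

**Theorem 5.5** *In expected time $(m+\ell)\ell\log^{O(1)}N$, one can list at each vertex $v$ at most $\ell$ pairs $(s,\xi)$, each giving the length and value of a walk from $v$. With probability at least $1-N^{-2}$, all wanted pairs are listed.*

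**Proof.** Run all the stages. For each cell of the last window, output the length and value of the walk in the best plan found, undoing the normalizations.

There are $O(N^2)$ cells and $J$ stages. Each of the following events has probability at most $2^{-u}$:

- a given $X_i$ exceeds $u$;
- a given cell has at least $q$ contenders at a given stage;
- no window end of stage $j$ is good for a given live cell of stage $j+1$;
- for such a cell and its first good window end, the hypotheses of Lemma 4.2 hold, but all $u$ runs in step 2 fail.

With probability at least $1-N^{-2}$, none of these occurs. In that case Lemmas 5.2–5.4 show by induction that every stage is correct. By Section 5.1, all wanted pairs are then listed.

Each knapsack table takes $\ell^2\log^{O(1)}N$ time. For each window, step 1 examines $O(\ell^2)$ start edges and keeps at most $q\ell$ states per vertex, so it scans $O(q\ell m)$ other edges. Steps 2 and 3 take nearly linear time in this size. There are $uJ$ such windows. □

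## 6 Computing All the Iterates

It remains to find the base walks of Lemma 3.2. They can be longer than $h$, but only by a polylogarithmic factor, so we find them in pieces of $h$ edges.

For an anchor $(a,\ell)$, form a graph $G_a$ as follows. Add to $G$ a copy $v'$ of every vertex $v\ne a$, with initial value $-\infty$, and put $a'=a$. For each edge $(v,w)$ with $v\ne a$, add the edge $(v',w')$ with the same reward. A walk from $v'$ can have finite value only if it reaches $a$. The iterates of $G_a$ at $v'$ are therefore the numbers $x_{v,a}^{(\sigma)}$.

Let $N=(c_0nU)^4$ for a large constant $c_0$, and let $\Pi=\lceil\log^5N\rceil$. Figure 2 gives the algorithm.

> 1. Run value iteration for $t_0=4\kappa n\Pi$ iterations and store the results.
> 2. Sample the anchors, and prepare each $K_{a,\ell}$ as in Lemma 2.1(c).
> 3. For each anchor $(a,\ell)$, and each $h=2n,4n,8n,\dots$ up to the first value that is at least $n^2+(\kappa+2)n$, let $y$ be the initial vector of $G_a$. Then, in rounds $j=0,1,\dots,4\kappa\Pi$:
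>    - Apply Theorem 5.5 to $G_a$, $y$ and the items of the anchor, with $T=h\Pi$.
>    - For each pair $(s,\xi)$ listed at a vertex $v'$, store the *record* $(a,\ell,jh+s,\xi)$ at $v$.
>    - Reset each $y_w$ to the largest $\xi$ such that $(h,\xi)$ is listed at $w$.
>
> *Query $(v,t)$.* If $t\le t_0$, return the stored value. Otherwise return the maximum of $\xi+K_{a,\ell}(t-\sigma)$ over the records $(a,\ell,\sigma,\xi)$ at $v$ with $\sigma\le t$.

Figure 2: Preprocessing and queries.

In round $j$, each finite entry of $y$ is the value of a walk of length $jh$ in $G_a$. All numbers passed to Theorem 5.5 are thus $O(Un^2\kappa\Pi)$ in absolute value, which is at most $N$ when $c_0$ is large. Every record satisfies $\xi\le x_{v,a}^{(\sigma)}$. By (3), no answer exceeds the true value.

**Lemma 6.1** *Suppose that the event of Lemma 3.2 holds and that every application of Theorem 5.5 lists all wanted pairs. Then every query is answered correctly.*

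**Proof.** Let $t>t_0$, and let $x_v^{(t)}$ be finite. Take the anchor given by Lemma 3.2, and write $K=K_{a,\ell}$. Let $\sigma$ be the *least* length giving equality in (3) for this anchor. It satisfies (1), so $t-\sigma\ge2n\Pi$.

Take the largest $h$ in step 3 with $T=h\Pi\le t-\sigma$. If it is the last value of $h$, then $\sigma\le h$. Otherwise $\sigma\le t\le2\kappa(t-\sigma)<4\kappa\Pi h$. In either case there are enough rounds to cover $\sigma$ edges.

Let $B$ be an optimal walk of length $\sigma$ from $v'$ in $G_a$. Let its suffix of $k$ edges start at $w_k$ and have value $\xi_k$. We claim that round $j$ lists $(s,\xi_{jh+s})$ at $w_{jh+s}$ whenever $0\le s\le h$ and $jh+s\le\sigma$.

By induction, round $j$ begins with $y_{w_{jh}}=\xi_{jh}$. Put $w=w_{jh+s}$. Suffixes of $B$ are optimal, so $y_w^{(s)}=\xi_{jh+s}$. Take an optimal multiset of items for $t-\sigma\ge T$. Since items have length at most $\ell$, it has a sub-multiset of length $\tau-s$ for some $\tau\in(T-\ell,T]$. This sub-multiset has profit $K(\tau-s)$.

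Suppose that some $s'$ has

$$y_w^{(s')}+K(\tau-s')\ge y_w^{(s)}+K(\tau-s).$$

Replace the suffix of $B$ at $w$, and the sub-multiset, by the walk and the items on the left. We obtain a base walk of length $\sigma-s+s'$ and a multiset of items, with total length $t$ and total value at least $x_v^{(t)}$. By (3), the inequality cannot be strict. By the choice of $\sigma$, we have $s'\ge s$. So $s$ is the least maximizer, the pair is wanted, and the claim follows.

Taking $jh+s=\sigma$ shows that $(a,\ell,\sigma,x_{v,a}^{(\sigma)})$ is a record at $v$. □

Each anchor accounts for $\tilde O(1)$ applications of Theorem 5.5. Since $\ell<2n\le2m$, it takes $\tilde O(m\ell)$ time. It stores $\tilde O(\ell)$ records per vertex and a knapsack table of size $O(\ell^2)$. We sum these bounds using (2). There are at most $N$ applications in all, so the assumptions of Lemma 6.1 fail with probability at most $n^{-8}+N^{-1}$. This proves our main result.

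**Theorem 6.2** *Given a DMDP with integer rewards and an initial vector, the algorithm of Figure 2 builds a table of size $\tilde O(n^2)$ in expected time $\tilde O(mn)$. A query $(v,t)$ takes $\tilde O(n)$ arithmetic operations. With probability at least $1-1/n$, the answer is $x_v^{(t)}$ simultaneously for all vertices $v$ and all $t\ge0$.*

The whole vector $x^{(t-1)}$ takes $\tilde O(n^2)$ operations. One ordinary iteration then gives $x^{(t)}$ and an optimal first action at every vertex for horizon $t$.

For shortest walks of at most $t$ edges to a target, negate the costs and put a loop of reward zero at the target. Give the target initial value zero and every other vertex $-\infty$, and add a loop at any vertex that has no out-edge. The graph may contain negative cycles.

## 7 Discussion

The $\Theta(n^2)$ iterations that value iteration may spend before it settles need not be carried out, even when its exact values are required. Up to logarithmic factors, the entire run costs as much as Karp's algorithm [Kar78] or Madani's history-walk algorithm spends on the optimal mean alone.

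We do not claim that $mn$ is a lower bound. The conditional lower bounds of [KP23] for $t\le n$ rest on hypotheses that have since been refuted [AV26]. On very dense graphs, squaring with a subcubic product is faster for a single horizon. Our logarithmic factors are also large, and the algorithm is not practical as it stands.

Several questions remain. The algorithm is randomized and its running time depends on $\log U$, whereas the known algorithms for $t\le n$ and for $t$ beyond order $n^2$ are deterministic and strongly polynomial. We do not know whether the range between admits such an algorithm, or whether queries can be answered in sublinear time after the same preprocessing. Finally, every exchange argument above uses the fact that the reward of a cycle does not depend on when it is traversed. Discounting destroys this property, so the discounted problem will need another idea.
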